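\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Maximum Likelihood Loss Tomography\\ on Trees That Merge and Split}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu and Deng reduced maximum likelihood estimation of link loss rates, in a network covered by several multicast trees, to one polynomial equation per node. The reduction needs trees that coincide below any node where they meet, and roots that give feasible loss rates. This paper extends it to trees that overlap arbitrarily. The counts of confirmed passes are first redistributed among the trees by a convex program. If the observed counts are positive and the redistributed ones satisfy explicit linear inequalities, one polynomial per branching point again gives the global maximum likelihood estimate (MLE), even when some estimated loss rates are zero. Suppose that the network has $m$ links, that its trees consist of $|G|$ unbranched segments, and that segment loss rates and end-to-end pass rates are bounded away from zero. Under independent Bernoulli losses, we prove that $O(m+\log|G|)$ probes per tree make these conditions hold with high probability, and that the MLE can then be computed to any accuracy in polynomial time. The exponent of $m$ is optimal. If only $m^{1-\epsilon}$ probes per tree are guaranteed, no polynomial-time algorithm maximizes the log-likelihood to within 1 on all such networks unless $\mathrm{NP}=\mathrm{RP}$, even for data drawn from the model.
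\end{abstract}

\section{Introduction}

The loss rates of the links inside a large network can seldom be measured directly. Network tomography \cite{V96} infers such quantities from indirect observations. In loss tomography, sources multicast probes along trees, and the correlation between the arrivals at different receivers indicates where the losses occur. For a single tree, the likelihood equations reduce to one polynomial equation per branching node \cite{CDHT99}.

A general network has to be covered by several trees. Zhu and Deng \cite{ZD11} showed that the same equations apply after the counts of the different sources are added together, provided that trees which meet at a node coincide below it. Routes often violate this condition, since two trees may share some links and then continue to different receivers. The probability that a probe disappears below a shared link then depends on its tree, and the counts can no longer be added. A second difficulty is that the equations may return a negative loss rate, in which case they do not give the maximum likelihood estimate (MLE).

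This paper treats both difficulties with one device. Each tree keeps its own equations, but confirmed passes may be moved between trees as long as the total on no link increases. The right amounts to move are determined by a convex program.

\subsection{Contribution and Paper Organization}

All results assume known trees and independent Bernoulli losses. The trees may overlap in any way. There are three contributions.

\begin{enumerate}
\item The polynomial estimator of \cite[Theorems 4 and 5]{ZD11} is extended to arbitrary overlaps and to maxima with zero loss rates. If the observed counts are positive and a solution of the convex program satisfies certain local linear inequalities, the polynomials give all global maximizers of the likelihood (Theorem~\ref{thm:mle}). The earlier estimator is the case in which nothing is moved.

\item Suppose that every unbranched segment of a tree has loss rate at least $\delta$ and every source-to-receiver path has pass rate at least $\delta$. With $m$ links and $|G|$ segments, $\delta^{-O(1)}(m+\log(|G|/\gamma))$ probes per tree ensure, with probability at least $1-\gamma$, that Theorem~\ref{thm:mle} applies and that the MLE can be computed to any accuracy in polynomial time (Theorems~\ref{thm:alg} and~\ref{thm:probes}). The constant does not depend on the topology, and the losses need not be small.

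\item Unless $\mathrm{NP}=\mathrm{RP}$, the term $m$ cannot be replaced by $m^{1-\epsilon}$, for this or any other polynomial-time method of maximizing the likelihood (Theorem~\ref{thm:hard}). The hard networks are identifiable and their data are drawn from the model.
\end{enumerate}

Section~\ref{sec:form} reviews earlier work and sets up the problem. Section~\ref{sec:lik} introduces the likelihood function with redistributed counts and solves its equations. Section~\ref{sec:mle} identifies the MLE, and Section~\ref{sec:sol} computes it. Section~\ref{sec:stat} proves the two bounds on the number of probes, and Section~\ref{sec:con} concludes.

\section{Related Works and Problem Formulation}\label{sec:form}

\subsection{Related Works}

C\'aceres {\it et al.} \cite{CDHT99} derived the MLE for one tree. The extension of Zhu and Deng \cite{ZD11} can be written as
\begin{equation}\label{eq:old}
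1-\beta_v=\prod_{j\in d_v}\Big(1-\beta_v\frac{n_j}{N_v}\Big).
\end{equation}
Here $\beta_v$ is the pass rate of the subtree below node $v$, and $N_v$ and $n_j$ count the probes of all sources seen below $v$ and below its branch $j$.

The closest result to ours is due to Deng, Li, Zhu and Liu \cite{DLZL16}. Using subtree loss rates as parameters and an exponential family representation, they proved that (\ref{eq:old}) gives the MLE if all counts are positive, $N_v<\sum_j n_j$ at every node, and the resulting loss rates lie in $(0,1)$. They point out that global optimality is not guaranteed otherwise. Both papers, and the later study \cite{Z16}, assign a single subtree loss rate to each link. This presupposes that trees do not split after merging.

Bu {\it et al.} \cite{BDPT02} allow arbitrary overlaps, characterize identifiability in terms of segments, and estimate by weighted averaging or by the EM algorithm. Xi {\it et al.} \cite{XMN06} apply EM to collections of subtrees of one tree. To our knowledge, no finite-sample guarantee of reaching the global maximum has been published for multicast trees that merge and split. For phylogenetic models, Clancy {\it et al.} \cite{CLR25} prove finite-sample concavity of the log-likelihood near the true parameter on one tree, and Roch \cite{R06} proves that maximum likelihood is hard when the tree is unknown and the data are arbitrary.

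We take the statistics from \cite{ZD11}, the subtree parameters from \cite{DLZL16}, and the segments from \cite{BDPT02}. Splitting a problem into trees by Lagrange multipliers, and certifying optimality when the trees agree, is a known method; see \cite{WJW05}. The proof of Lemma~\ref{lem:fork} uses a quantitative form of the classical sign-change argument \cite{K68}.

\subsection{Notation}

The network is a directed graph with link set $E$, $|E|=m$, covered by finitely many multicast trees. Each tree has a source at its root, which has one child, and a receiver at each leaf. A unicast path counts as a tree. Link $e$ drops a probe with probability $\theta_e\in[0,1)$, independently over links and probes. We use $\theta$ and $x$ interchangeably, where $x_e=-\log(1-\theta_e)\ge0$.

A {\it fork} is a node at which a tree branches, taken together with the part of the tree below it. Thus two trees share a fork only if they coincide below it. A {\it segment} is a path in a tree from the source or a fork to the next fork or receiver. Trees that share a fork share the segments below it. All other segments are regarded as distinct, even if they use the same links. Let $G$ be the set of segments, and let $f_v$ and $d_v$ be the sets of segments entering and leaving fork $v$. A {\it root segment} starts at a source, and every other segment belongs to exactly one $d_v$.

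Let $R\in\{0,1\}^{G\times E}$ be the segment-link incidence matrix, and let $r\le m$ be its rank. Segment $g$ has pass rate $e^{-y_g}$, where $y=Rx$. Let $\xi_g=\xi_g(\theta)$ be the probability that a probe entering $g$ reaches no receiver below $g$, and put $\pi_v=\prod_{j\in d_v}\xi_j$. Then $Rx=y(\xi(\theta))$, where
\begin{equation}\label{eq:y}
y_g(\xi)=\begin{cases}
-\log(1-\xi_g)+\log(1-\pi_v),& g\in f_v,\\
-\log(1-\xi_g),& g\text{ ends at a receiver}.
\end{cases}
\end{equation}
We use (\ref{eq:y}) for all $\xi\in(0,1)^G$. This map is injective, because it can be solved from the receivers upward.

\subsection{Internal View}

A probe is {\it confirmed} on a segment $g$ of its tree if some receiver below $g$ gets it. Let $n_g$ be the number of probes confirmed on $g$, and let $N_v=\sum_{k\in f_v}n_k$. Put $N_g=N_v$ for $g\in d_v$; for a root segment, let $N_g$ be the number of probes sent. The internal view of $g$ consists of $n_g$ and $u_g=N_g-n_g$.

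The probability of the outcome of one probe has a factor $e^{-y_g}$ for each confirmed segment and a factor $\xi_g$ for each topmost unconfirmed segment. Hence the log-likelihood is
\begin{equation}\label{eq:L}
L(\theta)=\sum_{g\in G}\big[u_g\log\xi_g(\theta)-n_g(Rx)_g\big].
\end{equation}
It depends on $\theta$ only through $Rx$. In Sections~\ref{sec:lik}--\ref{sec:sol} we assume, as in \cite{DLZL16}, that
\begin{equation}\label{eq:pos}
n_g>0\quad\text{and}\quad u_g>0\qquad\text{for all } g\in G,
\end{equation}
and we consider only points with $L(\theta)>-\infty$. Such points have $\xi(\theta)\in(0,1)^G$. We call $\theta$ {\it stationary} if $\partial L/\partial x_e\le0$ for all $e$, with equality when $x_e>0$. Every local maximizer is stationary.

\section{Likelihood Function with Redistributed Counts}\label{sec:lik}

\subsection{Redistribution}

For a nonnegative vector $w=(w_g)_{g\in G}$, define
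\[
L_w(\xi)=\sum_{g\in G}\big[u_g\log\xi_g-w_gy_g(\xi)\big],\qquad
D(w)=\sup_{\xi\in(0,1)^G}L_w(\xi).
\]
The function $D$ is convex, as a supremum of affine functions of $w$. By (\ref{eq:L}),
\begin{equation}\label{eq:split}
L(\theta)=L_w(\xi(\theta))+\ip{w-n}{Rx}.
\end{equation}
Call $w$ {\it admissible} if $R^\top w\le R^\top n$, so that the total count on no link has increased. For admissible $w$ and every $\theta$,
\begin{equation}\label{eq:weak}
L(\theta)\le L_w(\xi(\theta))\le D(w).
\end{equation}
The best of these bounds is given by the convex program
\begin{equation}\label{eq:prog}
\text{minimize } D(w)\quad\text{subject to}\quad w\ge0,\quad R^\top w\le R^\top n.
\end{equation}

Put $W_v=\sum_{k\in f_v}w_k$. By (\ref{eq:y}), $L_w$ is the sum of a term $w_g\log(1-\xi_g)+u_g\log\xi_g$ for each root segment and a term
\begin{equation}\label{eq:Phi}
\Phi_v(\xi)=\sum_{j\in d_v}\big[w_j\log(1-\xi_j)+u_j\log\xi_j\big]-W_v\log(1-\pi_v)
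\end{equation}
for each fork. These terms have no variable in common.

\subsection{Likelihood Equations and Solution}

\begin{definition}
A vector $w$ with positive entries is {\it regular} if at every fork
\[
W_v<\sum_{j\in d_v}w_j
\]
and, in case $|d_v|\ge3$, also $u_i<u_j+w_j$ for all $i,j\in d_v$.
\end{definition}

The first inequality is nearly forced. If $W_v>\sum_jw_j$, letting the $\xi_j$ tend to 1 together shows that $D(w)=\infty$.

For regular $w$, the term of a root segment is maximized only at $\xi_g[w]=u_g/(u_g+w_g)$. At a fork, the role of (\ref{eq:old}) is taken by
\begin{equation}\label{eq:fork}
\frac{h}{h+W_v}=\prod_{j\in d_v}\frac{h+u_j}{h+u_j+w_j}.
\end{equation}
After clearing denominators, this is a polynomial equation of degree $|d_v|$ in $h$. In general $\Phi_v$ is neither concave nor the log-likelihood of any data set, so its maximum needs a direct argument.

\begin{lemma}\label{lem:fork}
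Let $w$ be regular and let $v$ be a fork. Put $T_j=u_j+w_j$, $T_-=\min_jT_j$, $T=\max(W_v,\max_jT_j)$ and $\Gamma=\sum_jw_j-W_v$, with $j$ ranging over $d_v$. Equation (\ref{eq:fork}) has exactly one positive root $h_v$. It is a smooth function of $w$, and $h_v\le W_vT/\Gamma$. With
\begin{equation}\label{eq:xiw}
\xi_j[w]=\frac{h_v+u_j}{h_v+u_j+w_j},\qquad j\in d_v,
\end{equation}
we have, for all $\xi$,
\begin{equation}\label{eq:growth}
\Phi_v(\xi[w])-\Phi_v(\xi)\ge\lambda\sum_{j\in d_v}(\xi_j-\xi_j[w])^2,
\qquad \lambda=\frac{\Gamma T_-^2}{8|d_v|T^2}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $W=W_v$. We first reduce $\Phi_v$ to a function of one variable. Let $H(a,b)=(a+b)\log(a+b)-a\log a-b\log b$, and put
\[
F(h)=H(h,W)-\sum_jH(h+u_j,w_j),\qquad z_j(h)=\frac{h+u_j}{h+T_j}.
\]
Given $\xi$, take $h=W\pi_v/(1-\pi_v)$. Then $-W\log(1-\pi_v)=H(h,W)+h\sum_j\log\xi_j$, and therefore
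\begin{equation}\label{eq:KL}
\Phi_v(\xi)=F(h)-\sum_j(h+T_j)\,\mathrm{KL}(z_j(h),\xi_j),
\end{equation}
where $\mathrm{KL}$ is the relative entropy of two Bernoulli laws. The positive roots of (\ref{eq:fork}) are the zeros of
\[
F'(h)=\log\frac{h+W}{h}-\sum_j\log\frac{h+T_j}{h+u_j}.
\]
We have $F'(0+)=+\infty$ and $F'(h)\le W/h-\sum_jw_j/(h+T)$. The last expression is negative for $h>WT/\Gamma$. So there is a root $h_v\le WT/\Gamma$.

Next let $\omega=\mathbf 1_{[0,W]}-\sum_j\mathbf 1_{[u_j,T_j]}$ and $\Omega(t)=\int_0^t\omega$. Then $\Omega(t)=-\Gamma$ for $t\ge T$, and integration by parts gives
\[
F'(h)=\int_0^\infty\frac{\omega(t)}{h+t}\,dt=\int_0^\infty\frac{\Omega(t)}{(h+t)^2}\,dt.
\]
We claim that there is $t_0\in[0,T]$ with $\Omega\ge0$ on $[0,t_0]$ and $\Omega\le0$ on $[t_0,\infty)$. Suppose first that the intervals $[u_j,T_j]$ have a common point. Their union is then an interval. The function $\Omega$ is nonnegative before this interval, nonincreasing on it, and nondecreasing with final value $-\Gamma<0$ after it. If there is no common point, regularity forces $|d_v|=2$, and the two intervals are disjoint. Then $\omega\ge0$ on $[0,W]$ and $\omega\le0$ afterwards. The claim follows in both cases.

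Let $J(h)=(h+t_0)^2F'(h)$. Since $\Omega(t)(t-t_0)\le0$ for all $t$,
\[
J'(h)=2(h+t_0)\int_0^\infty\frac{\Omega(t)(t-t_0)}{(h+t)^3}\,dt
\le-2\Gamma(h+t_0)\int_T^\infty\frac{t-T}{(h+t)^3}\,dt
=-\Gamma\,\frac{h+t_0}{h+T}.
\]
Hence the root is unique and simple, and the implicit function theorem shows that it is smooth in $w$. The function $(h+t_0)/(h+T)$ is positive and concave, so its average over an interval is at least half of its value at either endpoint. Integrating $J'$ from $h_v$ to $h$ thus shows that $F'(h)$ has the sign of $h_v-h$ and that
\[
|F'(h)|\ge\frac{\Gamma|h-h_v|}{2(h+t_0)(h+T)}\ge\frac{\Gamma|h-h_v|}{2(h+T)^2}.
\]
Put $h_+=\max(h,h_v)$. A second integration gives
\[
F(h_v)-F(h)\ge\frac{\Gamma(h-h_v)^2}{4(h_++T)^2},
\]
while
\[
|z_j(h)-z_j(h_v)|=\frac{w_j|h-h_v|}{(h+T_j)(h_v+T_j)}\le\frac{|h-h_v|}{h_++T_j}\le\frac{T}{T_-}\cdot\frac{|h-h_v|}{h_++T}.
\]
Consequently $F(h_v)-F(h)\ge2\lambda\sum_j(z_j(h)-z_j(h_v))^2$.

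By (\ref{eq:fork}), the value of $h$ associated with $\xi[w]$ is $h_v$, so (\ref{eq:KL}) gives $\Phi_v(\xi[w])=F(h_v)$. Also $\lambda\le T_-$, because $\Gamma\le|d_v|T$. Pinsker's inequality in (\ref{eq:KL}) now yields
\[
\Phi_v(\xi[w])-\Phi_v(\xi)\ge2\lambda\sum_j\big[(z_j(h_v)-z_j(h))^2+(z_j(h)-\xi_j)^2\big],
\]
which implies (\ref{eq:growth}).
\end{IEEEproof}

Thus, on the open set of regular vectors, $\xi[w]$ is the unique maximizer of $L_w$, the function $D$ is smooth, and
\begin{equation}\label{eq:gradD}
\nabla D(w)=-y(\xi[w]).
\end{equation}

\section{Maximum Likelihood Estimator}\label{sec:mle}

\subsection{Estimator for Arbitrary Overlaps}

Equations (\ref{eq:fork}) and (\ref{eq:xiw}) can also be solved for $w$. Given $\theta$, with $\xi=\xi(\theta)$, define the positive vector $w(\theta)$ from the sources downward by
\begin{equation}\label{eq:wtheta}
w_g=u_g\frac{1-\xi_g}{\xi_g}\quad\text{for a root segment},\qquad
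w_g=\Big(u_g+\frac{W_v\pi_v}{1-\pi_v}\Big)\frac{1-\xi_g}{\xi_g}\quad\text{for } g\in d_v.
\end{equation}
For this vector, $W_v\pi_v/(1-\pi_v)$ solves (\ref{eq:fork}). Uniqueness of the root in one direction, and induction from the sources in the other, show that for regular $w$
\begin{equation}\label{eq:equiv}
w=w(\theta)\iff\xi(\theta)=\xi[w].
\end{equation}
Equations (\ref{eq:wtheta}) say that the gradient of $L_w$ vanishes at $\xi(\theta)$. Differentiating (\ref{eq:split}) with $w$ held fixed therefore gives
\begin{equation}\label{eq:score}
\nabla_xL(\theta)=R^\top(w(\theta)-n).
\end{equation}

\begin{theorem}\label{thm:mle}
Let the trees overlap arbitrarily, and assume (\ref{eq:pos}). For a regular vector $w$, the following are equivalent.
\begin{enumerate}
\item $w$ solves the convex program (\ref{eq:prog}).
\item $w$ is admissible, and there is $x\ge0$ with $Rx=y(\xi[w])$ and $\ip{w-n}{Rx}=0$.
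\item $w=w(\theta)$ for a stationary point $\theta$.
\end{enumerate}
If they hold, then $\max L=D(w)$, and the global maximizers of $L$ on $[0,1)^m$ are exactly the solutions of
\begin{equation}\label{eq:linear}
Rx=y(\xi[w]),\qquad x\ge0.
\end{equation}
In particular, the MLE of every segment loss rate is unique, and the MLE of $\theta$ is unique if $r=m$.
\end{theorem}

\begin{IEEEproof}
The constraints of (\ref{eq:prog}) are linear, and those of the form $w_g\ge0$ are inactive at $w$. By (\ref{eq:gradD}), statement 2) consists of the Karush--Kuhn--Tucker conditions, with $x$ as the multiplier. So 1) and 2) are equivalent.

By (\ref{eq:equiv}) and the injectivity of (\ref{eq:y}), $Rx=y(\xi[w])$ holds exactly when $w=w(\theta)$. In that case, by (\ref{eq:score}), the remaining conditions of 2) say that $\theta$ is stationary. So 2) and 3) are equivalent.

For $x$ as in 2), equation (\ref{eq:split}) gives $L(\theta)=L_w(\xi[w])=D(w)$. By (\ref{eq:weak}), $\theta$ is a global maximizer. Any other maximizer $\theta'$ gives equality in (\ref{eq:weak}), so $\xi(\theta')=\xi[w]$ and $\theta'$ satisfies (\ref{eq:linear}). Conversely, all solutions of (\ref{eq:linear}) have the same likelihood.
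\end{IEEEproof}

A regular vector with these properties is called {\it balanced}. The proof shows that the estimates of $-\log(1-\theta_e)$ are the Lagrange multipliers of (\ref{eq:prog}).

\subsection{Comparison with the Previous Estimator}

Suppose that trees which meet at a node coincide below it, and that every internal node branches. Then segments and links are the same and $R$ is the identity. We recover the result of \cite{ZD11} in the form proved in \cite{DLZL16}.

\begin{corollary}
Let $R$ be the identity, assume (\ref{eq:pos}), and let $N_v<\sum_{j\in d_v}n_j$ at every fork. If the roots $\beta_v\in(0,1)$ of (\ref{eq:old}) give nonnegative loss rates, then these rates are the MLE.
\end{corollary}

\begin{IEEEproof}
The vector $w=n$ is regular, since $u_i<N_v=u_j+n_j$. The substitution $\beta_v=N_v/(h+N_v)$ turns (\ref{eq:fork}) into (\ref{eq:old}). Statement 2) of Theorem~\ref{thm:mle} holds with $x=y(\xi[n])$.
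\end{IEEEproof}

For an example outside this class, let two trees share their first link and then branch to different pairs of receivers. Each sends 120 probes, and the counts $n$, with the root segment first, are $(66,42,42)$ and $(54,38,38)$. Taken separately, the trees estimate the loss rate of the shared link as about $0.18$ and $0.45$. Moving 12 confirmed passes gives the regular vector $w$ with parts $(54,42,42)$ and $(66,38,38)$. The roots of (\ref{eq:fork}) are 18 and 22, and every $\xi_g[w]$ equals $1/2$. Both trees now assign the loss rate $1/3$ to the shared link and $1/2$ to their other links. By Theorem~\ref{thm:mle}, this is the unique MLE.

\subsection{A Local Test}

We next show that a good fit on each segment implies regularity. Let $\sigma$ be the minimum of 1 and all the numbers
\[
\frac{n_j}{N_v}\quad(j\in d_v),\qquad \frac{\sum_{j\in d_v}n_j-N_v}{|d_v|N_v},
\]
where $v$ ranges over the forks. Define the box
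\[
B=\{w:\ |w_g-n_g|\le\sigma n_g/4\ \text{ for all } g\}.
\]
For $g\in d_v$, put $q_g=(1-\xi_g)/(1-\pi_v)$ and $\rho_g=\pi_v/\xi_g$. For a root segment, put $q_g=1-\xi_g$ and $\rho_g=0$. Thus $q_g$ is the probability that a probe counted in $N_g$ is confirmed on $g$, and
\[
\zeta_g=q_gN_g-n_g
\]
is the residual of segment $g$ at $\theta$. Substituting $u_g=N_g-n_g$ in (\ref{eq:wtheta}) shows that $s=w(\theta)-n$ satisfies
\begin{equation}\label{eq:rec}
s_g=\frac{\zeta_g}{\xi_g}+q_g\rho_g\sum_{k\in f_v}s_k\qquad(g\in d_v),
\end{equation}
and $s_g=\zeta_g/\xi_g$ for a root segment.

\begin{lemma}\label{lem:box}
Assume (\ref{eq:pos}) and $\sigma>0$. Every $w\in B$ is regular and satisfies, for all $\xi$,
\begin{equation}\label{eq:boxgrowth}
D(w)-L_w(\xi)\ge\frac{\sigma}{64}\sum_gN_g(\xi_g-\xi_g[w])^2.
\end{equation}
Moreover, $w(\theta)\in B$ whenever
\begin{equation}\label{eq:fit}
|\zeta_g|\le\frac{\sigma}{8}\,\xi_g(1-\rho_g)\,n_g\qquad\text{for all } g.
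\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $\tau=\sigma/4\le1/4$. For $w\in B$ and $i,j\in d_v$,
\[
T_j\ge(1-\tau)N_v>N_v-n_i=u_i,\qquad T\le(1+\tau)N_v,
\]
and $\Gamma\ge\sigma|d_v|N_v-\tau(|d_v|+1)N_v\ge\sigma|d_v|N_v/2$. So $w$ is regular, $T_-/T\ge1/2$, and $\lambda\ge\sigma N_v/64$. Lemma~\ref{lem:fork}, together with Pinsker's inequality for the root segments, gives (\ref{eq:boxgrowth}).

Under (\ref{eq:fit}) we prove $|s_g|\le\tau n_g$ by induction from the sources. It is immediate for root segments. For $g\in d_v$, use (\ref{eq:rec}) and $q_gN_v\le n_g+|\zeta_g|$ to get
\[
|s_g|\le\frac{|\zeta_g|}{\xi_g}+\tau\rho_gq_gN_v\le\frac{2|\zeta_g|}{\xi_g}+\tau\rho_gn_g\le\tau n_g.
\]
\end{IEEEproof}

By Theorem~\ref{thm:mle}, a stationary point that passes the test (\ref{eq:fit}), with $\sigma>0$, is a global MLE. This holds whether or not the data come from the model.

\section{Solution}\label{sec:sol}

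We use the following consequence of the ellipsoid method \cite[Section 4.3]{GLS88}. Consider a convex function on a rational polytope, given with a Lipschitz constant, an inner ball and an outer ball. Suppose that the function can be evaluated in time polynomial in the input length and the number of digits required. Then a point of the polytope whose value is within $\eta$ of the minimum can be found in time polynomial in the input length and $\log(1/\eta)$.

Let $M$ be the total number of probes plus $|G|+m$.

\begin{theorem}\label{thm:alg}
Assume (\ref{eq:pos}) and $\sigma>0$, and suppose that $B$ contains a balanced vector $\hat w$. Put $\hat y=y(\xi[\hat w])$. Given the trees, the counts and $\varepsilon\in(0,1)$, one can compute $x\ge0$ with
\[
\|Rx-\hat y\|_\infty\le\varepsilon\qquad\text{and}\qquad L(\theta)\ge\max L-\varepsilon
\]
in time polynomial in $m$, $|G|$, $\log M$ and $\log(1/\varepsilon)$.
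\end{theorem}

\begin{IEEEproof}
The counts are integers, so $\sigma\ge M^{-2}$. For $w\in B$, Lemma~\ref{lem:fork} gives $h_v\le M^{O(1)}$. Hence $\xi_g[w]$ and $1-\xi_g[w]$ are at least $M^{-O(1)}$. Bisection in (\ref{eq:fork}) evaluates $\xi[w]$ and $D(w)$ to any accuracy in polynomial time, and (\ref{eq:gradD}) bounds the Lipschitz constant of $D$ by $M^{O(1)}$. The admissible part of $B$ is a polytope that contains the box $(1-\sigma/4)n\le w\le n$. We can therefore compute an admissible $w\in B$ with $D(w)\le D(\hat w)+\eta$.

Let $\hat\xi=\xi[\hat w]$. By (\ref{eq:weak}) and Theorem~\ref{thm:mle},
\[
L_w(\hat\xi)\ge\max L=D(\hat w)\ge D(w)-\eta.
\]
Inequality (\ref{eq:boxgrowth}) gives $\|\xi[w]-\hat\xi\|_\infty\le8\sqrt{\eta/\sigma}$. So $y(\xi[w])$ has a computable rational approximation $y'$ with $\|y'-\hat y\|_\infty\le M^{O(1)}\sqrt\eta$.

Now minimize $\|Rx-y'\|_\infty$ over $x\ge0$ by linear programming. Since (\ref{eq:linear}) is solvable for $\hat w$, the result satisfies $\|Rx-\hat y\|_\infty\le2\|y'-\hat y\|_\infty$. Each $\xi_g$ is the probability of an event determined by independent losses on at most $|G|$ segments, so $|\xi_g(\theta)-\hat\xi_g|\le|G|\,\|Rx-\hat y\|_\infty$. By (\ref{eq:L}), both assertions follow on taking $\eta=\varepsilon^2M^{-c}$ with a large absolute constant $c$.
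\end{IEEEproof}

The output can be checked without knowing whether a balanced vector exists. By (\ref{eq:weak}), the computable number $D(w)-L(\theta)$ always bounds $\max L-L(\theta)$.

\section{Statistical Property of the Estimator}\label{sec:stat}

The data are now drawn from the model with parameter $\theta^*$. A star marks a quantity evaluated at $\theta^*$, and $\mu_g=\Ex n_g$.

\subsection{Linearly Many Probes Suffice}

\begin{theorem}\label{thm:probes}
There is an absolute constant $c$ with the following property. Let $\delta,\gamma\in(0,1/2]$, and suppose that for every segment
\begin{equation}\label{eq:hyp}
\delta\le\xi_g^*\le1-\delta,\qquad \mu_g\ge\delta^{-c}\big(r+\log(|G|/\gamma)\big).
\end{equation}
Then, with probability at least $1-\gamma$, condition (\ref{eq:pos}) holds, $\sigma>0$, and $B$ contains a balanced vector. On this event, Theorems~\ref{thm:mle} and~\ref{thm:alg} apply.
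\end{theorem}

\begin{IEEEproof}
We write $C$ for positive quantities bounded by a fixed power of $1/\delta$. We let $\eta$ be a sufficiently high fixed power of $\delta$, and choose $c$ last. Put $\|a\|^2=\sum_g\mu_ga_g^2$.

By (\ref{eq:hyp}), $q_g^*\ge\delta$, $\rho_g^*\le1-\delta$, and $1-q_g^*\ge\xi_g^*(1-\rho_g^*)\ge\delta^2$. Order $d_v$ arbitrarily. The identity $1-\pi_v=\sum_j(1-\xi_j)\prod_{i<j}\xi_i$ gives
\[
\sum_{j\in d_v}q_j^*-1=\sum_{j\in d_v}q_j^*\Big(1-\prod_{i<j}\xi_i^*\Big)\ge(|d_v|-1)\delta^2\ge|d_v|\delta^2/2.
\]
We also have
\begin{equation}\label{eq:flow}
\sum_{k\in f_v}\mu_k=\Ex N_v=\mu_j/q_j^*\qquad(j\in d_v).
\end{equation}

{\it Step 1: every point near $\theta^*$ passes the local test.} Each $n_g$ and $N_g$ is a sum of independent indicators with mean at least $\mu_g$. Let $\mathcal E$ be the event that all of them are within a factor $1\pm\eta$ of their means. The Chernoff bound and (\ref{eq:hyp}) give $P(\mathcal E)\ge1-\gamma/2$. On $\mathcal E$ we have $|n_g/N_g-q_g^*|\le3\eta$, so (\ref{eq:pos}) holds and $\sigma\ge\delta^2/4$.

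Let $U=\{\theta:\|\xi(\theta)-\xi^*\|_\infty\le\eta\}$. On $U$, all $\xi_g$ lie in $[\delta/2,1-\delta/2]$. In particular all segments have pass rate at least $\delta/2$, so $U$ is compact. Since $d(1-\delta/2)^{d-1}\le2/\delta$ for every integer $d\ge1$,
\begin{equation}\label{eq:pi}
|\pi_v-\pi_v^*|\le\frac2\delta\max_{j\in d_v}|\xi_j-\xi_j^*|\qquad\text{on } U.
\end{equation}
Hence $|q_g-q_g^*|\le C\eta$, and on $\mathcal E$ we get $|\zeta_g|\le C\eta N_g$. The right side of (\ref{eq:fit}) is at least $N_g/C$. By Lemma~\ref{lem:box}, on $\mathcal E$,
\begin{equation}\label{eq:UB}
w(\theta)\in B\qquad\text{for all }\theta\in U.
\end{equation}
Further, (\ref{eq:y}) and (\ref{eq:pi}) give $|y_k-y_k^*|\le C|\xi_k-\xi_k^*|+C\max_{j\in d_v}|\xi_j-\xi_j^*|$ for $k\in f_v$. The last term is absent if $k$ ends at a receiver. Squaring, summing and using (\ref{eq:flow}), we obtain
\begin{equation}\label{eq:lip}
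\|y-y^*\|\le C\|\xi-\xi^*\|\qquad\text{on } U.
\end{equation}

{\it Step 2: the score is small.} In this step $q$, $\rho$, $\xi$, $\zeta$ and $s$ are evaluated at $\theta^*$. Fix $a\in\mathbb R^G$ with $\|a\|=1$. Define $b$ from the receivers upward by
\[
b_k=a_k+\sum_{j\in d_v}q_j\rho_jb_j\qquad(k\in f_v),
\]
with $b_k=a_k$ if $k$ ends at a receiver. By (\ref{eq:rec}), $\ip sa=\sum_gb_g\zeta_g/\xi_g$. The sum $\sum_{j\in d_v}q_j\rho_j$ is the probability that exactly one branch is confirmed given that at least one is, so it is at most 1. The Cauchy--Schwarz inequality and (\ref{eq:flow}) give
\[
\|b-a\|^2\le\sum_v\Ex N_v\sum_{j\in d_v}q_j\rho_jb_j^2\le(1-\delta)\|b\|^2.
\]
Thus $\|b\|\le2/\delta$.

The confirmations of one probe can be generated from the source downward. If the segment entering $v$ is confirmed, the vector $Z$ of confirmations on $d_v$ is drawn as a vector $Y$ of independent Bernoulli$(1-\xi_j)$ variables conditioned on $Y\ne0$. The conditioning event has probability at least $\delta$. With primes denoting independent copies and $|t|$ the Euclidean norm, Jensen's inequality gives
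\begin{align*}
\Ex e^{\ip t{\Ex Z-Z}}&\le\Ex\cosh\ip t{Z'-Z}
\le1+\delta^{-2}\,\Ex\big[\cosh\ip t{Y'-Y}-1\big]\\
&\le1+\delta^{-2}\big(e^{|t|^2/2}-1\big)\le e^{|t|^2/(2\delta^2)}.
\end{align*}
The same bound holds at a root segment. Applying it fork by fork and probe by probe, we get, for every $t\in\mathbb R^G$,
\[
\Ex\exp\Big(\sum_gt_g\zeta_g-\sum_g\frac{N_gt_g^2}{2\delta^2}\Big)\le1.
\]
Take $t_g=\alpha b_g/\xi_g$ with $\alpha>0$. On $\mathcal E$ we have $N_g\le2\mu_g/\delta$, so the second sum is at most $4\alpha^2/\delta^7$. Markov's inequality with $\alpha=\delta^7z/8$ gives
\[
P\big(\mathcal E\text{ and }\ip sa>z\big)\le e^{-\delta^7z^2/16}\qquad(z>0).
\]
The unit sphere of the range of $R$ has a $1/2$-net of at most $5^r$ points, and the supremum of a linear form over the sphere is at most twice its maximum over the net \cite[Chapter 4]{Ve18}. Hence, with probability at least $1-\gamma$, the event $\mathcal E$ occurs and
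\begin{equation}\label{eq:noise}
\ip sa\le C\sqrt{r+\log(1/\gamma)}\;\|a\|\qquad\text{for all } a\text{ in the range of } R.
\end{equation}

{\it Step 3: there is a stationary point in $U$.} Work on this event, and let $\hat\theta$ maximize $L$ over $U$. By (\ref{eq:UB}) and (\ref{eq:equiv}), $w^*=w(\theta^*)$ lies in $B$ and $\xi[w^*]=\xi^*$. Using (\ref{eq:split}), (\ref{eq:boxgrowth}), (\ref{eq:noise}) and (\ref{eq:lip}),
\begin{align*}
0\le L(\hat\theta)-L(\theta^*)&=L_{w^*}(\hat\xi)-D(w^*)+\ip s{\hat y-y^*}\\
&\le-C^{-1}\|\hat\xi-\xi^*\|^2+C\sqrt{r+\log(1/\gamma)}\;\|\hat\xi-\xi^*\|.
\end{align*}
So $\|\hat\xi-\xi^*\|^2\le C(r+\log(1/\gamma))$. For large $c$, (\ref{eq:hyp}) gives $\|\hat\xi-\xi^*\|_\infty<\eta$. Then $U$ is a neighborhood of $\hat\theta$ relative to $[0,1)^m$, so $\hat\theta$ is stationary. By (\ref{eq:UB}) and Theorem~\ref{thm:mle}, $w(\hat\theta)$ is a balanced vector in $B$.
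\end{IEEEproof}

Call the network, with its true loss rates, {\it $\delta$-bounded} if every segment has loss rate at least $\delta$ and every source-to-receiver path of a tree has pass rate at least $\delta$. Individual links may still be lossless. In a $\delta$-bounded network, $\delta\le\xi_g^*\le1-\delta$, and each probe is confirmed on each segment of its tree with probability at least $\delta$. Since $r\le m$, we obtain the following.

\begin{corollary}\label{cor:probes}
In a $\delta$-bounded network, let every tree send at least $\delta^{-c-1}(m+\log(|G|/\gamma))$ probes. With probability at least $1-\gamma$, the algorithm of Theorem~\ref{thm:alg} computes the global MLE, to any prescribed accuracy, in polynomial time.
\end{corollary}

\subsection{The Exponent Cannot Be Lowered}

The lower bound rests on the constraint $x_e\ge0$, which biases the estimate of a lossless link upward. Along a long chain of such links the biases add up. A lightly probed tree that uses the chain is then forced into a region where its log-likelihood is convex in one direction, and this convexity can encode Boolean variables.

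\begin{theorem}\label{thm:hard}
Fix $\epsilon\in(0,1)$. Consider $2^{-10}$-bounded networks with $r=m$ and $|G|=O(m)$, in which no link enters a source or leaves a receiver, and every tree sends at least $m^{1-\epsilon}$ probes. Suppose that a randomized algorithm, given such a network and data drawn from its true loss rates, returns $\theta$ with $L(\theta)\ge\sup L-1$ with probability at least $2/3$. If its running time is polynomial in $m$ and the total number of probes, then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{IEEEproof}
We reduce from positive one-in-three satisfiability, which is NP-complete \cite[Problem LO4]{GJ79}. An instance has $K$ clauses, each a set of three variables. The question is whether some $0/1$ assignment puts exactly one 1 in every clause. Let variable $i$ occur in $k_i\ge1$ clauses, so that $\sum_ik_i=3K$. Fix an integer $t\ge9$ with $t/(t+5)>1-\epsilon$, and put
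\[
\nu=K^t,\qquad \ell=K^{t+5},\qquad \kappa=-\log(1-2^{-10}).
\]
We may assume that $K$ is large.

{\it Step 1: the network.} We call $x_e$ the length of link $e$. The links and their true lengths are as follows.
\begin{itemize}
\item Two {\it chains} $Q_1,Q_2$, each of $\ell$ links of length 0, start at a node $o$ and are otherwise disjoint. From the head of each chain link $e$, a side link $e'$ of length $\log2-2\kappa$ leads to a new node.
\item For each variable $i$, there is a path of three links $b_i,b_i',c_i$ on new nodes, with lengths $\kappa,\log2,\kappa$. A link $a_i$ of length $\log2$ leads from another new node to $o$.
\item {\it Connectors} of length $\kappa$ lead from the end of $Q_1$ to the tail of each $b_i$, and from the end of $Q_2$ to the tail of each $c_i$. For each clause $i<j<k$, connectors lead from the head of $b_i$ to the tail of $b_j$, and from the head of $b_j$ to the tail of $b_k$. Clauses that need the same connector share it.
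\item Every node constructed so far has three {\it access links} of length $\kappa$, one from a new source and two to new receivers.
\end{itemize}
The three access links of a node form a {\it calibration tree}, which sends $\ell^{10}$ probes. The other trees are listed next. Each is extended by an access link at its top and at each of its leaves.
\begin{itemize}
\item For each chain link $e$, the paths $(e')$ and $(e,e')$ form a {\it pair}. Each of them sends $\ell^2$ probes and has true pass rate $1/2$.
\item The $O(K)$ {\it constraint paths} send $\ell^2$ probes each. They are the single connectors, the paths $(b_i,b_i')$ and $(b_i',c_i)$, and, for each clause, the path through $b_i,b_j,b_k$ and its two connectors.
\item The {\it variable tree} $i$ sends $k_i\nu$ probes. It follows $a_i$ and branches at $o$. One branch follows $Q_1$, a connector and $b_i$. The other follows $Q_2$, a connector and $c_i$.
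\end{itemize}
Both $m$ and $|G|$ are of order $\ell$, so every tree sends at least $m^{1-\epsilon}$ probes. Every segment contains an access link and every source-to-receiver path has pass rate above $1/4$, so the network is $2^{-10}$-bounded. The segment lengths determine, in turn, the lengths of the access links, side links, chain links, connectors, $a_i$, $b_i$, $c_i$ and $b_i'$. Thus $r=m$. The true pass rates are rational constants, so the data can be simulated, with negligible error, in time polynomial in $K$.

{\it Step 2: typical data.} By Hoeffding's inequality, with probability $1-o(1)$ all outcome frequencies differ from their true probabilities by at most $\ell^{-4}$ in the calibration trees, $\ell^{-3/4}$ in the paths, and $K^{-2}$ in the variable trees.

The pass rates of the pair of $e$ are $p$ and $p'=pe^{-x_e}$. Let $\hat p,\hat p'$ be their empirical values. The likelihood of the pair alone is maximized at $(\hat p,\hat p')$ if $\hat p'\le\hat p$, and at $p=p'=(\hat p+\hat p')/2$ otherwise. The corresponding length of $e$ is
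\[
\bar x_e=\big(\log(\hat p/\hat p')\big)_+=2(\hat p-\hat p')_++O(\ell^{-3/2}).
\]
The variables $2\ell(\hat p-\hat p')$ are independent and identically distributed over $e$. They have variance 2 and converge in law to $N(0,2)$. By uniform integrability and Chebyshev's inequality, each of the sums
\[
X_j=\sum_{e\in Q_j}\bar x_e\qquad(j=1,2)
\]
converges in probability to the mean $X_0=0.564\ldots$ of the positive part of $N(0,2)$. From now on we assume the frequency bounds and $X_j=X_0+o(1)$, and we let $\theta$ be any point with $L(\theta)\ge\sup L-1$.

{\it Step 3: the access links can be treated as known.} Call the deficit of a tree its number of probes times the relative entropy of its empirical outcome law with respect to the model law. Up to a constant, $L$ is minus the sum of the deficits. At $\theta^*$, each calibration tree has deficit $O(\ell^2)$, and the other trees send $O(\ell^3)$ probes in all. So the sum is $O(\ell^3)$ at $\theta^*$, and hence also at $\theta$. By Pinsker's inequality, the outcome law of each calibration tree at $\theta$ is within $O(\ell^{-7/2})$ of the true one. Its three pass rates are $P_1P_2/P_{12}$, $P_{12}/P_2$ and $P_{12}/P_1$, where $P_1,P_2,P_{12}$ are the marginal and joint reception probabilities. So every access link has length $\kappa+O(\ell^{-7/2})$ at $\theta$.

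Let $L'$ be the log-likelihood of the paths and variable trees with all access lengths set to $\kappa$. Each of these trees has at most three access links. Resetting them changes the probability of any outcome by a factor $1+O(\ell^{-7/2})$, whatever the other lengths are. It therefore changes the total log-likelihood of these trees by $O(\ell^{-1/2})$. Comparing $\theta$ with the points that have the same access lengths, we conclude that
\begin{equation}\label{eq:near}
L'(\theta)\ge\sup L'-2.
\end{equation}

{\it Step 4: the terms of $L'$.} For a path $P$, let $p_P$ be its pass rate. Let $\bar p_P$ be the maximizer from Step 2 if $P$ belongs to a pair, and the empirical pass rate if $P$ is a constraint path. The log-likelihood of $P$ has second derivative at most $-\ell^2$ in $p_P$, and the constraint $p'\le p$ is convex. So the paths together contribute at most
\begin{equation}\label{eq:paths}
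\bar L-\frac{\ell^2}{2}\sum_P(p_P-\bar p_P)^2,
\end{equation}
where $\bar L$ is the sum of their log-likelihoods at the rates $\bar p_P$.

By (\ref{eq:Phi}) with $w=n$, the log-likelihood of variable tree $i$ is a root term plus a fork term. Let $\Lambda_i$ be the maximum of the root term, so that $|\Lambda_i|\le k_i\nu\log2$. If the branch lengths $y_1,y_2$ lie in $[1/2,2/3]$, the fork term equals $k_i\nu[\varphi(y_1,y_2)+O(K^{-2})]$, where
\[
\varphi(y_1,y_2)=\chi\sum_{j=1}^2\big[-qy_j+(1-q)\log(1-e^{-y_j})\big]
-\chi\log\big(1-(1-e^{-y_1})(1-e^{-y_2})\big).
\]
Here $\chi\in(0,1/2)$ is the true probability that some receiver gets the probe, and $q$ is the true value of $q_g$ on a branch. Both are absolute constants. The true branch length is $3\kappa$, so $1-q\le1-e^{-3\kappa}<2^{-8}$. Differentiation gives
\[
\frac{d^2}{dy^2}\varphi(y,y)=2\chi e^{-y}\Big[\frac1{(2-e^{-y})^2}-\frac{1-q}{(1-e^{-y})^2}\Big].
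\]
For $y\ge1/2$, the bracket exceeds $1/4-9/256>0$. By continuity, the function
\[
\psi(z)=\varphi(X_1+2\kappa+3\kappa z,\;X_2+2\kappa+3\kappa z)
\]
satisfies $\psi''\ge2c_0$ on $[0,1]$ for an absolute constant $c_0>0$. Hence
\begin{equation}\label{eq:convex}
\psi(z)\le(1-z)\psi(0)+z\psi(1)-c_0z(1-z),\qquad0\le z\le1.
\end{equation}

{\it Step 5: a satisfying assignment has high likelihood.} Suppose that $z^\circ$ is a satisfying assignment. Give the pairs their maximizers from Step 2 and the connectors their true lengths. Give $b_i$ and $c_i$ the length $3\kappa z_i^\circ$, and give $b_i'$ the length $\log2+\kappa-3\kappa z_i^\circ$. Choose the length of $a_i$ so that the root term equals $\Lambda_i$. This is feasible: both branch loss rates are below $1/2$, so the required pass rate of the root segment is at most $(\chi+o(1))/(3/4)<e^{-\kappa}$.

Every constraint path now has its true pass rate. Their deficits sum to $O(K\ell^{1/2})$, which is $O(\nu/K)$ because $t\ge9$. By (\ref{eq:near}),
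\begin{equation}\label{eq:lower}
L'(\theta)\ge\bar L+\sum_i\Lambda_i+\nu K\big[\psi(1)+2\psi(0)\big]-O(\nu/K).
\end{equation}

{\it Step 6: rounding.} The right side of (\ref{eq:lower}) is $\bar L-O(K\nu)$, and the variable trees have nonpositive log-likelihood. So (\ref{eq:paths}) gives, at $\theta$,
\[
\sum_P(p_P-\bar p_P)^2=O(K\nu/\ell^2)=O(K^{-4}/\ell).
\]
There are $O(\ell)$ paths, and all $\bar p_P\ge1/3$. The Cauchy--Schwarz inequality yields
\[
\sum_P|\log p_P-\log\bar p_P|=O(K^{-2}).
\]
Therefore, up to errors $O(K^{-2})$, chain $Q_j$ has total length $X_j$ and every constraint path has its true length. Up to the same errors, the connectors have length $\kappa$, the links $b_i$ and $c_i$ have equal lengths, and $x_{b_i}+x_{b_j}+x_{b_k}=3\kappa$ in every clause.

Put $z_i=\min(1,x_{b_i}/(3\kappa))$. Then $x_{b_i}=3\kappa z_i+O(K^{-2})$, and
\begin{equation}\label{eq:clause}
z_i+z_j+z_k=1+O(K^{-2})
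\end{equation}
in every clause. Summing gives $\sum_ik_iz_i=K+O(1/K)$. By Step 4 and (\ref{eq:convex}),
\begin{align*}
L'(\theta)&\le\bar L+\sum_i\Lambda_i+\nu\sum_ik_i\psi(z_i)+O(\nu/K)\\
&\le\bar L+\sum_i\Lambda_i+\nu K\big[\psi(1)+2\psi(0)\big]-c_0\nu\sum_ik_iz_i(1-z_i)+O(\nu/K).
\end{align*}
Comparison with (\ref{eq:lower}) shows that every $z_i$ is within $O(1/K)$ of 0 or 1. By (\ref{eq:clause}), rounding the $z_i$ gives a satisfying assignment.

We can thus simulate the data, run the algorithm, round its output, and accept if the resulting assignment is satisfying. An unsatisfiable instance is never accepted, and a satisfiable one is accepted with probability at least $2/3-o(1)$. Hence $\mathrm{NP}=\mathrm{RP}$.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}

The polynomial equations of multicast loss tomography extend to trees that merge and split, once the confirmed passes are redistributed by a convex program. When the counts are positive and the redistributed vector is regular, the equations give the global MLE, including any zero loss rates. For $\delta$-bounded networks with fixed $\delta$, this holds with high probability from $O(m+\log|G|)$ probes per tree, and the MLE can then be computed in polynomial time. Unless $\mathrm{NP}=\mathrm{RP}$, a guarantee of $m^{1-\epsilon}$ probes per tree is not enough for any polynomial-time algorithm.

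The lower bound concerns the maximization of the likelihood on worst-case networks, whose trees are probed very unevenly. It leaves open how few probes suffice on restricted classes of networks, and it says nothing against other estimators. We have not optimized the dependence on $\delta$.

\end{document}
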